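\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal M}
\newcommand{\List}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathrm f}
\newcommand{\proofof}[2]{\medskip\noindent\textbf{Proof of Theorem~\ref{#1} (#2).}\ }
\newcommand{\qed}{\hfill$\square$}

\title{Exhaustive Search for Shifting--and--Scaling Patterns:\\ Intractability and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biclustering looks for submatrices whose rows behave alike. In a shifting--and--scaling pattern every row follows one common profile, with its own offset and its own amplitude, up to a noise level $\delta$. Boolean reasoning finds all inclusion--maximal biclusters of simpler types as the prime implicants of a formula, and its extension to these patterns was left as future work.

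This work shows that no exact method can be efficient. A single pattern is recognized by linear programming, but unless $\mathrm P=\mathrm{NP}$ the inclusion--maximal ones cannot be listed in time polynomial in the input and the output. Under the Exponential Time Hypothesis, exponential time is needed even for $n\times m$ matrices with bounded integer entries and fewer than $n+m$ maximal patterns.

A small slack in the noise level removes the exponential cost. If the matrix has $N$ maximal patterns at level $\delta$, a deterministic algorithm solves $(2N)^{O(\log(n+m)/\eps)}$ linear programs and returns maximal patterns at level $(1+\eps)\delta$ such that every pattern at level $\delta$ lies entirely inside one of them. Under the same hypothesis, $1/\eps$ cannot be replaced in the exponent by any smaller power.
\end{abstract}

\section{Introduction}

Biclustering selects rows and columns of a matrix at the same time. It goes back to Hartigan \cite{Hartigan} and became a standard tool for gene expression data after Cheng and Church \cite{CC}; a survey is given in \cite{MO}. Co--regulated genes may differ both in their base level and in the strength of their response. For this reason Aguilar--Ruiz \cite{AR} singled out shifting patterns, scaling patterns and their combination, and showed that the usual mean squared residue is unsuitable once scaling is present.

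Heuristics may miss patterns, so one line of research asks for \emph{all} inclusion--maximal biclusters. There can be exponentially many, and the running time is therefore compared with their number. Michalak and \'Sl\k{e}zak \cite{MS1,MS2} represented maximal biclusters as prime implicants of a Boolean function. Michalak and Aguilar--Ruiz \cite{MA,MA2} extended this to biclusters whose in--row differences are at most $\delta$. They close \cite{MA} by proposing the search for scaling patterns, and point especially to their combination with shifting.

The closest earlier guarantees concern criteria that are tested on a few cells at a time. Veroneze, Banerjee and Von Zuben \cite{VBV} list the biclusters with nearly constant rows in polynomial time per bicluster. The pClusters of \cite{WWYY}, which model shifting (or scaling, after taking logarithms), are defined by tests on $2\times2$ submatrices. Every criterion of this kind has an output--polynomial algorithm, by the theorem of Eiter and Gottlob \cite{EG} on monotone formulas with clauses of bounded length. For combined patterns there are mining algorithms, such as \cite{XLTW} with its own coherence criterion, but no bound in terms of the output appears to be known.

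This work studies combined patterns in which each cell may deviate from the model by at most $\delta$. There are two main results.
\begin{itemize}
\item Exact search is intractable, by Boolean reasoning or by any other method, even when the answer is short (Theorem~\ref{th:hard}).
\item If the reported patterns may have noise $(1+\eps)\delta$, a search that loses no pattern, and no row or column of a pattern, takes time quasi--polynomial in the input and the \emph{exact} answer (Theorem~\ref{th:scheme}). The dependence on $\eps$ is essentially optimal (Theorem~\ref{th:eps}).
\end{itemize}
The first result does not follow from the hardness of finding a largest bicluster, which already holds for types that are easy to list. It also differs from the theorem of Gillis and Shitov \cite{GS} that rank--one fitting in the maximum norm is NP--hard. Their difficulty lies in choosing signs, whereas here the signs may be fixed and fitting is easy.

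Sec.~\ref{sec:def} fixes the terminology and Sec.~\ref{sec:bool} states the problem in Boolean terms. Sec.~\ref{sec:ind} treats exact and then approximate search, and Sec.~\ref{sec:an} compares the bounds. Conclusions follow, and the proofs are collected in the Appendix.

\section{Definitions}\label{sec:def}

\begin{definition}\textbf{(Matrix and Bicluster)}
A matrix $\M=(v_{ij})$ has $n\ge1$ rows, $m\ge1$ columns and rational entries. Its rows and columns are its \emph{elements}, and $s=n+m$. A \emph{bicluster} $(I,J)$ consists of a set $I$ of rows and a set $J$ of columns, possibly empty. It is identified with the set of elements $I\cup J$.
\end{definition}

\begin{definition}\textbf{($\delta$--Shifting--and--Scaling Pattern)}
Let $\delta\ge0$. The bicluster $(I,J)$ is a $\delta$--shifting--and--scaling pattern, or \emph{$\delta$--pattern}, if there are reals $\pi_j$, $\beta_i$ and $\alpha_i\ge0$ such that
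\begin{equation}\label{eq:pattern}
|v_{ij}-\alpha_i\pi_j-\beta_i|\le\delta\qquad\forall i\in I,\ \forall j\in J .
\end{equation}
The vector $\pi$ is the \emph{profile} and $(\alpha,\beta,\pi)$ is a \emph{model}. If negative $\alpha_i$ are allowed, the bicluster is a \emph{signed $\delta$--pattern}.
\end{definition}

This is the combined model of \cite{AR} with a bound on the noise in each cell. Every subset of a $\delta$--pattern is a $\delta$--pattern.

\begin{definition}\textbf{(Inclusion--maximal Pattern)}
A $\delta$--pattern is \emph{inclusion--maximal}, or \emph{maximal}, if no other $\delta$--pattern contains it. The number of maximal $\delta$--patterns is denoted by $N$.
\end{definition}

\begin{definition}\textbf{($\eps$--Cover)}
Let $0<\eps\le1$. An \emph{$\eps$--cover} at level $\delta$ is a list of distinct maximal $(1+\eps)\delta$--patterns such that every $\delta$--pattern is contained in one of them.
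\end{definition}

The numbers $\delta$ and $\eps$ are rational, and $b$ is the bit length of the whole input. An algorithm is \emph{output--polynomial} if its running time is polynomial in $b$ and $N$. The symbol $\log$ denotes the logarithm to base $2$.

A $\delta$--pattern can be recognized in polynomial time. Rows whose range on $J$ is at most $2\delta$ fit every profile with $\alpha_i=0$ and can be ignored. The other rows need $\alpha_i>0$, and rescaling $\pi$ makes all $\alpha_i\le1$. As in \cite[Lemma~1]{GS}, the substitution $\gamma_i=1/\alpha_i$, $\beta'_i=\beta_i/\alpha_i$ turns (\ref{eq:pattern}) into the linear program
\[
\gamma_i\ge1,\qquad \gamma_i(v_{ij}-\delta)\le\pi_j+\beta'_i\le\gamma_i(v_{ij}+\delta).
\]
Hence a pattern can be \emph{completed} to a maximal one by trying to add each element once.

The lower bounds use two known facts. Graph $3$--colorability is NP--complete \cite{GJS}. Under the Exponential Time Hypothesis (ETH) there is $c>0$ such that it cannot be decided in time $O(2^{c(|V|+|E|)})$ on graphs $(V,E)$ \cite{IPZ}.

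\section{Boolean Reasoning in Biclustering}\label{sec:bool}

As in \cite{MS1,MA}, each element has a Boolean variable, which is true when the element is left \emph{out} of the bicluster.

\begin{definition}\textbf{(Boolean function that encodes all obstructions)}
An \emph{obstruction} is an inclusion--minimal bicluster that is not a $\delta$--pattern. Put
\[
\ff_\delta(\M)=\bigwedge_{Z\text{ obstruction}}\ \bigvee_{e\in Z}e .
\]
\end{definition}

A bicluster is a $\delta$--pattern exactly when it contains no obstruction, that is, when its missing elements form an implicant of $\ff_\delta(\M)$. Maximal patterns thus correspond to prime implicants.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
 & $c_1$ & $c_2$ & $c_3$\\ \hline
$r_1$ & 0 & 10 & 20\\
$r_2$ & 5 & 25 & 45\\
$r_3$ & 0 & 20 & 10
\end{tabular}
\caption{The matrix $\M_1$.}\label{tab:ex}
\end{table}

In Table~\ref{tab:ex}, for example, $r_2=2r_1+5$, while $r_3$ falls between $c_2$ and $c_3$ where the other rows rise. For $\delta=1$,
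\[
\ff_1(\M_1)=(r_1\lor r_3\lor c_2\lor c_3)\land(r_2\lor r_3\lor c_2\lor c_3)
=r_3\lor c_2\lor c_3\lor(r_1\land r_2),
\]
so there are four maximal patterns.

The clauses in \cite{MA} have three literals, so that formula can be written down and converted efficiently \cite{EG}. For combined patterns, the next section exhibits exponentially many clauses, each involving most of the elements, while $N<s$. The quasi--polynomial conversion of Fredman and Khachiyan \cite{FK} therefore gives no useful bound, because its cost also depends on the number of clauses.

\section{Pattern Induction with Boolean Reasoning}\label{sec:ind}

\subsection{Exact Search}

The plan is to build a matrix with a short list of obvious maximal patterns, and with a further one exactly when a given graph is $3$--colorable. This type of argument is due to Lawler, Lenstra and Rinnooy Kan \cite{LLR}. It was applied to monotone formulas in \cite{GK}, and to negative cycles and minimal infeasible linear systems in \cite{KBBEG}. The difficulty here is that any row or column of a gadget may be deleted, and no such deletion may leave many maximal patterns behind. The gadgets are therefore placed on a ring that stops constraining the profile as soon as it is cut anywhere.

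Let $G$ be a simple graph on the vertices $1,\dots,g$, with $g\ge2$ and no isolated vertex. A \emph{token} is a pair $(u,\kappa)$ of a vertex and a color $\kappa\in\{1,2,3\}$. A \emph{conflict} is a pair of tokens with the same color at adjacent vertices. The conflicts are written $\{o_h,o'_h\}$ for $h=1,\dots,q$, where $q=3|E(G)|$.

\begin{definition}\label{def:MG}\textbf{(Matrix $\M_G$ of a graph)}
Every column $j$ has a \emph{position} $t_j$. The columns are:
\begin{itemize}
\item two \emph{anchors} $A$ and $B$, at positions $-6$ and $12$;
\item a \emph{token column} $X_o$ at position $0$ for every token $o$;
\item $\ell=g+4q+2$ \emph{ring columns}, in the cyclic order $a_0,\dots,a_g,y_0,\dots,y_{4q}$. Each $a_u$ has position $0$, and $y_p$ has position $6,3,2,3$ for $p\equiv0,1,2,3\pmod4$, respectively.
\end{itemize}
A \emph{step} leads from a ring column to the next one. The step $a_{u-1}\to a_u$ has three \emph{token rows}, one for each token $o$ of the vertex $u$. Every other step has one row. A step row has entry $t_j-1$ in its \emph{minus} columns, $t_j+1$ in its \emph{plus} columns, and $t_j$ elsewhere. These \emph{marked} columns are given in Table~\ref{tab:ring}.

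Finally, let $\theta=1/240$. The \emph{control row} has entry $t_j+1$ in the anchors, $t_j-1-\theta$ in the columns $y_{4h-2}$ $(1\le h\le q)$, and $t_j$ elsewhere.
\end{definition}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
step & minus & plus & inequality\\ \hline
$a_{u-1}\to a_u$ (token $o$) & $a_{u-1}$ & $a_u,\ X_o$ & $z'\ge z,\ \ x(X_o)\ge z$\\
$a_g\to y_0$ & $a_g,\ B$ & $y_0$ & $z'\ge z/2$\\
$y_{4h-4}\to y_{4h-3}$ & $y_{4h-4},\ X_{o_h}$ & $y_{4h-3}$ & $z'\ge z+x(X_{o_h})$\\
$y_{4h-3}\to y_{4h-2}$ & $y_{4h-3},\ X_{o'_h}$ & $y_{4h-2}$ & $z'\ge z+x(X_{o'_h})$\\
$y_{4h-2}\to y_{4h-1}$ & $y_{4h-2}$ & $y_{4h-1},\ X_{o'_h}$ & $z'\ge z-x(X_{o'_h})$\\
$y_{4h-1}\to y_{4h}$ & $y_{4h-1}$ & $y_{4h},\ X_{o_h}$ & $z'\ge z-x(X_{o_h})$\\
$y_{4q}\to a_0$ & $y_{4q},\ A$ & $a_0$ & $z'\ge z/2$
\end{tabular}
\caption{The step rows of $\M_G$. Here $z$ and $z'$ are the values (\ref{eq:z}) at the start and at the end of the step.}\label{tab:ring}
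\end{table}

To read the last column of the table, write the profile as $\pi_j=t_j+x(j)$ with $x(A)=x(B)=0$, and put
\begin{equation}\label{eq:z}
z(a_u)=x(a_u),\qquad z(y_p)=6\,x(y_p)/t_{y_p}.
\end{equation}
At level $\delta=1$, a step row asks for a straight line with the points $(t_j,x(j))$ of its plus columns on or above it and those of its minus columns on or below it. This gives the stated inequality. An intact ring forces $z(a_0)\ge z(a_0)/4$, hence $z(a_0)\ge0$. If both token rows of conflict $h$ are present, then $x(y_{4h-2})\ge0$, which the control row forbids.

\begin{definition}\textbf{(Frame and Locked Bicluster)}
The \emph{frame} of $\M_G$ is the set of all elements other than the token rows. A bicluster is \emph{locked} if it contains the frame, at least one token row of every vertex, and both token rows of some conflict.
\end{definition}

\begin{theorem}\label{th:MG}\textbf{(Patterns of $\M_G$)}
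Let $0\le\eps\le1/(6000\,\ell)$. A bicluster of $\M_G$ that is not locked is a $1$--pattern. A locked bicluster is not even a signed $(1+\eps)$--pattern.
\end{theorem}

Thus the patterns at levels $1$ and $1+\eps$, signed or not, are the same. Naming each token row by its token,
\[
\ff_1(\M_G)=\bigvee_{e\in\text{frame}}e\ \lor\ \bigvee_{u=1}^{g}\bigl((u,1)\land(u,2)\land(u,3)\bigr)\ \lor\ \bigwedge_{h=1}^{q}(o_h\lor o'_h).
\]
There are at least $3^{g-2}$ obstructions, and each contains the whole frame.

\begin{theorem}\label{th:hard}\textbf{(Intractability of exact search)}
The following statements hold for patterns and for signed patterns, even when $\delta=240$ and all entries are integers of absolute value at most $3120$.
\begin{enumerate}
\item[(a)] It is NP--complete to decide whether some $\delta$--pattern lies in no member of a given list, even if all members are maximal $\delta$--patterns.
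\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no output--polynomial algorithm lists the maximal $\delta$--patterns.
\item[(c)] Under ETH, no algorithm lists them in time $2^{o(s)}$, even on matrices with $N<s$.
\end{enumerate}
\end{theorem}

Discarding small biclusters does not help: every maximal pattern of $\M_G$ has at least $m-1$ columns and more than half of the rows.

\subsection{Approximate Search}

Prime implicants can be hard to find, but it turns out that they can be approximated by combining those that are easy to find. The combining operation is a vote. Throughout this subsection $0<\eps\le1$ and $\eta=\eps/43$.

\begin{definition}\textbf{(Vote)}
The \emph{vote} of the biclusters $S_1,\dots,S_T$, with repetitions allowed, is the set of elements that are missing from at most $\eta T$ of them.
\end{definition}

\begin{theorem}\label{th:vote}\textbf{(Votes of patterns)}
The vote of any nonempty finite sequence of $\delta$--patterns is a $(1+\eps)\delta$--pattern.
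\end{theorem}

The loss depends neither on the size of the matrix nor on the magnitude of its entries. The statement needs an argument because (\ref{eq:pattern}) is not convex in the model, and because the profiles of the voters live on different sets of columns. It is an approximate form of the classical closure of bounded--length clauses under near--unanimous votes \cite{BP}.

The next theorem says which biclusters a short vote can reach. Put
\[
T_0=\lceil(2/\eta)\log s\rceil,\qquad w(K)=\lceil(2/\eta)\log(2K)\rceil .
\]

\begin{theorem}\label{th:small}\textbf{(Small subsets and votes)}
Let $\List$ be a list of $K\ge1$ biclusters. Let $X$ be a bicluster such that each of its subsets with at most $w(K)$ elements is contained in a member of $\List$. Then $X$ is contained in the vote of some sequence of $T_0$ members of $\List$.
\end{theorem}

The proof uses the reweighting method known from boosting \cite{Freund} and from Clarkson's algorithm \cite{Clarkson}. Votes of logarithmic length play the role of the sparse strategies of Lipton and Young \cite{LY}.

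Taking for $\List$ all maximal $\delta$--patterns, Theorems~\ref{th:vote} and~\ref{th:small} show that long clauses matter little. If all clauses of $\ff_\delta(\M)$ with more than $w(N)=O(\eps^{-1}\log 2N)$ literals are deleted, every implicant of the remaining formula still describes a $(1+\eps)\delta$--pattern. This suggests the following procedure, which does not need to know $N$.

\begin{enumerate}
\item Complete the empty bicluster to a maximal $\delta$--pattern and put it in $\List$.
\item While some $\delta$--pattern with at most $w(|\List|)$ elements lies in no member of $\List$, complete one such pattern to a maximal $\delta$--pattern and add it to $\List$.
\item For every sequence of $T_0$ members of $\List$, complete its vote to a maximal $(1+\eps)\delta$--pattern. Return the distinct results.
\end{enumerate}

\begin{theorem}\label{th:scheme}\textbf{(Approximate search of all patterns)}
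For every matrix and every $\delta\ge0$, the procedure returns an $\eps$--cover at level $\delta$. It solves $(2N)^{O(\log s/\eps)}$ linear programs and runs in time
\[
(2N)^{O(\log s/\eps)}\cdot b^{O(1)} .
\]
\end{theorem}

A $\delta$--pattern that is still maximal at level $(1+\eps)\delta$ belongs to every $\eps$--cover, so it is returned exactly. If this is true of all maximal $\delta$--patterns, they are obtained by keeping the returned biclusters that pass the test at level $\delta$.

The number $N$ in the bound refers to level $\delta$, however many maximal patterns there are at level $(1+\eps)\delta$. In this the guarantee differs from approximate enumeration under weight constraints \cite{KKW}, where time is charged to every solution that is printed.

Negative co--regulation is handled by appending the negation of each row. The signed patterns of $\M$ are the images of the patterns of the enlarged matrix. The procedure then covers all signed $\delta$--patterns by signed $(1+\eps)\delta$--patterns, with $N$ and maximality referring to the enlarged matrix.

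\section{Complexity Analysis}\label{sec:an}

For fixed $\eps$, the bound of Theorem~\ref{th:scheme} is quasi--polynomial in $b$ and $N$. Its exponential growth in $1/\eps$ cannot be avoided.

\begin{theorem}\label{th:eps}\textbf{(Dependence on the slack)}
Unless $\mathrm P=\mathrm{NP}$, an $\eps$--cover cannot be computed in time polynomial in $b$, $N$ and $1/\eps$. Under ETH, it cannot be computed in time $2^{o(1/\eps)}(bN)^{O(1)}$, nor in time $(2N)^{O(\log s/\eps^{c})}\,b^{O(1)}$ for any constant $c<1$.
\end{theorem}

The loss in Theorem~\ref{th:vote} is also of the right order. An obstruction $Z$ with $|Z|\ge43/\eps$ is the vote of the $|Z|$ patterns $Z\setminus\{e\}$, so it is a $(1+\eps)\delta$--pattern. Conversely, the obstructions of $\M_G$ have $\Theta(\ell)$ elements and are still not patterns for $\eps=1/(6000\,\ell)$. Hence $\eta$ must be $O(\eps)$.

\section{Conclusions}

The correspondence between maximal biclusters and prime implicants extends to noisy shifting--and--scaling patterns, but efficient exact search does not, unless $\mathrm P=\mathrm{NP}$. With any fixed relative slack in the noise level, clauses of logarithmic length suffice, and every pattern lies in a short vote of maximal patterns that can be found in quasi--polynomial time.

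These are worst--case results. The constants have not been optimized, and no claim is made about practical speed. It remains open whether an $\eps$--cover can be computed in time polynomial in $b$ and $N$ for each fixed $\eps$.

\section*{Appendix}

\subsection*{Proofs of Theorems for Exact Search}

\proofof{th:MG}{Patterns of $\M_G$}

\smallskip\noindent\emph{A locked bicluster is not a pattern.}
Suppose that a locked bicluster has a signed model at level $1+\eps$. Every row satisfies $v_{iB}-v_{iA}\ge17$, so every row of the bicluster has
\[
\alpha_i(\pi_B-\pi_A)\ge17-2(1+\eps)\ge12 .
\]
In particular $\pi_A\ne\pi_B$. After an invertible affine change of $\pi$, absorbed by $\alpha$ and $\beta$, we may assume $\pi_A=-6$ and $\pi_B=12$. Then all $\alpha_i\ge2/3$.

Put $x(j)=\pi_j-t_j$, define $z$ by (\ref{eq:z}), and let $\lambda_i(t)=(t-\beta_i)/\alpha_i-t$. If $j$ is a plus column of the step row $i$, then $\alpha_i\pi_j+\beta_i\ge t_j-\eps$. If it is a minus column, then $\alpha_i\pi_j+\beta_i\le t_j+\eps$. Therefore
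\[
x(j)\ge\lambda_i(t_j)-\tfrac32\eps\quad\text{(plus)},\qquad
x(j)\le\lambda_i(t_j)+\tfrac32\eps\quad\text{(minus)}.
\]
The function $\lambda_i$ is affine. So whenever a convex combination of plus positions equals a convex combination of minus positions, the first combination of the values $x(j)$ is at least the second minus $3\eps$.

In a token row all marked positions are $0$. For the other rows use
\[
6=\tfrac12\cdot0+\tfrac12\cdot12,\quad
3=\tfrac12\cdot6+\tfrac12\cdot0,\quad
2=\tfrac23\cdot3+\tfrac13\cdot0,\quad
0=\tfrac12\cdot6+\tfrac12\cdot(-6),
\]
and multiply the resulting inequalities by $1$, $2$, $3$ and $1$, respectively. This shows that each inequality of Table~\ref{tab:ring} whose row is present holds up to an additive error of $9\eps$.

Let $\Delta=9\eps\ell$. Every step has a row in the bicluster, so the inequalities can be chained around the ring. The terms $x(X_o)$ cancel within each group of four steps, which leaves $z(a_0)\ge z(a_0)/4-\Delta$. Hence $z(a_0)\ge-\frac43\Delta$. Chaining from $a_0$ gives $x(X_o)\ge z(a_0)-\Delta\ge-\frac73\Delta$ for every token $o$ whose row is present. Let $h$ be a conflict with both token rows present. Then
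\[
z(y_{4h-2})\ge\tfrac12z(a_0)+x(X_{o_h})+x(X_{o'_h})-\Delta\ge-\tfrac{19}3\Delta .
\]
For $j=y_{4h-2}$ this says that $\pi_j\ge2-19\eps\ell$, and the right side lies in $[-6,12]$.

Let $\alpha>0$ and $\beta$ belong to the control row. The anchors give $\alpha t+\beta\ge t-\eps$ for $t=-6$ and $t=12$, and hence for all $t\in[-6,12]$. Thus $\alpha\pi_j+\beta\ge2-19\eps\ell-\eps$. The entry $1-\theta$ in column $j$ gives $\alpha\pi_j+\beta\le2-\theta+\eps$. So $\theta\le21\eps\ell\le21/6000<1/240$, a contradiction.

\smallskip\noindent\emph{A bicluster that is not locked is a $1$--pattern.}
If the control row is absent, take $\pi_j=t_j$, $\alpha_i=1$ and $\beta_i=0$. Otherwise we construct a vector $x$ on all columns, and an affine function $\lambda_i$ for each present step row, with the following properties.
\begin{enumerate}
\item[(i)] $-12\theta\le x(j)\le0$ for all $j$, $x(A)=x(B)=0$, and $x(y_{4h-2})\le-\theta$ for all $h$.
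\item[(ii)] $x(j)\ge\lambda_i(t_j)$ in the present plus columns of row $i$, and $x(j)\le\lambda_i(t_j)$ in its present minus columns.
\item[(iii)] Either $\lambda_i$ is a constant in $[-12\theta,0]$, or its graph contains two points $(t_j,x(j))$ with different positions.
\end{enumerate}
On the ring, $x$ is specified through $z$. The three marked columns of a step row other than a token row have different positions. Their points are collinear when the inequality of that row in Table~\ref{tab:ring} is an equality.

\emph{Case 1: no conflict has both token rows present.} Put $x(X_o)=0$ if the row of $o$ is present, and $x(X_o)=-3\theta$ if it is not. Put $x=0$ on the anchors, on all $a_u$ and on $y_0$. Define $z(y_1),\dots,z(y_{4q})$ by equality in Table~\ref{tab:ring}. These values lie in $[-6\theta,0]$, with $z(y_{4h})=0$ and $z(y_{4h-2})\le-3\theta$, so (i) holds. Take $\lambda_i=0$ for the present token rows, and the line through the three marked points for the other step rows.

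\emph{Case 2: a frame element other than the control row is absent, or all three token rows of a vertex are absent.} Choose one such absence and a corresponding \emph{cut step}:
\begin{itemize}
\item for an absent row or triple of rows, the step to which it belongs;
\item for an absent ring column, the step that starts there;
\item for an absent anchor or token column, a one--row step in which it is marked. This exists because every token belongs to a conflict.
\end{itemize}
Put $x=0$ on the anchors and the token columns, and $z=-12\theta$ at the end of the cut step. Follow the ring through the other $\ell-1$ steps, halving $z$ at $a_g\to y_0$ and at $y_{4q}\to a_0$ and keeping it unchanged elsewhere. All values of $z$ lie in $[-12\theta,-3\theta]$, so (i) holds.

Outside the cut step, a token row of vertex $u$ takes the constant $x(a_{u-1})$, and any other step row takes the line through its three marked points. A present token row of the cut step has lost its only minus column, and takes the constant $-12\theta$. Any other present row of the cut step has lost a marked column, and takes the line through the other two marked points. Thus (ii) and (iii) hold.

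The two cases cover all remaining biclusters that are not locked. Positions are integers in $[-6,12]$. By (i) and (iii), the slope $\sigma_i$ of $\lambda_i$ therefore satisfies $|\sigma_i|\le12\theta=1/20$, and for every column $j$
\[
|x(j)-\lambda_i(t_j)|\le12\theta+18\cdot12\theta=19/20 .
\]
Put $\pi_j=t_j+x(j)$, and let $p\mapsto\alpha_ip+\beta_i$ be the inverse of the increasing map $t\mapsto t+\lambda_i(t)$. Then $\alpha_i>0$ and
\[
\alpha_i\pi_j+\beta_i-t_j=\frac{x(j)-\lambda_i(t_j)}{1+\sigma_i}\in[-1,1].
\]
By (ii), this number lies in $[0,1]$ in the present plus columns and in $[-1,0]$ in the present minus columns. So every present step row is fitted within $1$.

For the control row take $\alpha=1$ and $\beta=0$. The error is $1$ in the anchors, is $1+\theta+x(j)\in[0,1]$ in the columns $y_{4h-2}$, and is at most $12\theta$ elsewhere. \qed

\proofof{th:hard}{Intractability of exact search}
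By Theorem~\ref{th:MG}, the maximal $1$--patterns of $\M_G$, signed or not, are the maximal biclusters that are not locked. They are of three kinds:
\begin{enumerate}
\item the whole matrix without one frame element;
\item the whole matrix without the three token rows of one vertex;
\item the frame together with the rows of a maximal conflict--free set of tokens that includes a token of every vertex.
\end{enumerate}
Indeed, none of these is locked, and every bicluster that is not locked is contained in one of them. Adding any element to one of them locks it; for the second kind this uses that no vertex is isolated.

The matrix has $s=7g+8q+7$ elements, of which $4g+8q+7$ form the frame. So there are $N_0=5g+8q+7<s$ patterns of the first two kinds, and they can be written down in polynomial time. A pattern of the third kind yields a proper coloring, by choosing one of its tokens at each vertex. Conversely, the tokens of a proper coloring extend to a maximal conflict--free set. Hence
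\begin{equation}\label{eq:count}
N=N_0\ \text{ if $G$ is not $3$--colorable},\qquad N>N_0\ \text{ otherwise}.
\end{equation}
Multiplying $\M_G$ and the level by $240$ preserves the patterns and gives the stated integer instance. Isolated vertices are irrelevant to colorability.

(a) Hardness follows from (\ref{eq:count}), with the list of the first two kinds. For membership in NP, guess the bicluster (and the signs of the $\alpha_i$ in the signed case) and solve the linear program of Sec.~\ref{sec:def}.

(b), (c) Run the supposed algorithm on the instance for as long as its time bound allows when $N=N_0$. If it does not stop, or returns more than $N_0$ patterns, then $G$ is $3$--colorable. Otherwise it is not. Since $s=O(g+|E(G)|)$, this decides $3$--colorability in polynomial time in case (b). In case (c) it does so in time $O(2^{c(g+|E(G)|)})$ for every $c>0$. \qed

\subsection*{Proofs of Theorems for Approximate Search}

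For a vector $x$ and a nonempty set $Q$ of columns, put
\[
\|x\|_Q=\tfrac12\Bigl(\max_{j\in Q}x_j-\min_{j\in Q}x_j\Bigr)=\min_{\beta}\max_{j\in Q}|x_j-\beta| .
\]
This is a seminorm, and it does not decrease when $Q$ grows. Write $v_i$ for the $i$th row. For nonempty $J$, the bicluster $(I,J)$ is a $\delta$--pattern exactly when there are $\pi$ and $\alpha_i\ge0$ with $\|v_i-\alpha_i\pi\|_J\le\delta$ for all $i\in I$.

\proofof{th:vote}{Votes of patterns}
Let $(I,J)$ be the vote of the $\delta$--patterns $S_1,\dots,S_T$. We may assume that $I$ and $J$ are nonempty. Let $(I_k,J_k)$ be the intersection of $S_k$ with $(I,J)$, which is again a $\delta$--pattern.

Choose $r\in I$ maximizing $D=\|v_r\|_J$. If $D\le\delta$, take all $\alpha_i=0$. Assume $D>\delta$, and let $j_0,j_1\in J$ be columns where $v_r$ attains its minimum and its maximum on $J$. Let $P$ be the set of indices $k$ such that $S_k$ contains $r$, $j_0$ and $j_1$. Then $|P|\ge(1-3\eta)T>0$.

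\smallskip\noindent\emph{Step 1: the profiles can be chosen close to each other.}
For $k\in P$, take a model $(\alpha^k,\beta^k,\pi^k)$ of $(I_k,J_k)$. Since $\|v_r\|_{J_k}=D>\delta$, the profile is not constant. Rescale it by a positive factor so that $\|\pi^k\|_{J_k}=1$. The triangle inequality gives $\bigl|\alpha_i^k-\|v_i\|_{J_k}\bigr|\le\delta$ for $i\in I_k$. In particular
\begin{equation}\label{eq:alpha}
|\alpha^k_r-D|\le\delta,\qquad \alpha_i^k\le D+\delta<2D\quad(i\in I_k).
\end{equation}
Extend $\pi^k$ to $J$ as follows. For $j\in J\setminus J_k$, write $v_{rj}=\mu v_{rj_0}+(1-\mu)v_{rj_1}$ with $\mu\in[0,1]$, and put $\pi^k_j=\mu\pi^k_{j_0}+(1-\mu)\pi^k_{j_1}$. The new coordinates of $\pi^k$ and of $v_r-\alpha_r^k\pi^k$ are convex combinations of old ones. So $\|\pi^k\|_J=1$ and $\|v_r-\alpha^k_r\pi^k\|_J\le\delta$. Together with (\ref{eq:alpha}) this gives
\begin{equation}\label{eq:close}
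\|\pi^k-v_r/D\|_J\le2\delta/D\qquad(k\in P).
\end{equation}
Let $\pi$ be the average of $\pi^k$ over $k\in P$.

\smallskip\noindent\emph{Step 2: each row fits $\pi$ on any four columns.}
Fix $i\in I$ and a nonempty $Q\subseteq J$ with $|Q|\le4$. We claim that some $\alpha\ge0$ satisfies
\begin{equation}\label{eq:four}
\|v_i-\alpha\pi\|_Q\le(1+\eps)\delta .
\end{equation}
If $\|v_i\|_Q\le\delta$, take $\alpha=0$. Otherwise let $P'$ be the set of $k\in P$ with $i\in I_k$ and $Q\subseteq J_k$. These conditions involve at most five elements of the vote, so
\[
\varphi:=1-\frac{|P'|}{|P|}\le\frac{5\eta}{1-3\eta}=\frac{5\eps}{43-3\eps}\le\frac\eps8 .
\]
For $k\in P'$ we have $\alpha^k_i>0$, because $\|v_i\|_Q>\delta$. Hence
\[
\|v_i/\alpha_i^k-\pi^k\|_Q\le\delta/\alpha^k_i .
\]
Let $\alpha$ be the harmonic mean of $\alpha^k_i$ over $P'$, and let $\pi'$ be the average of $\pi^k$ over $P'$. Averaging the last inequality and multiplying by $\alpha$ gives $\|v_i-\alpha\pi'\|_Q\le\delta$. By (\ref{eq:alpha}), $\alpha<2D$.

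If $P'=P$, then $\pi=\pi'$. Otherwise $\pi-\pi'=\varphi(\pi''-\pi')$, where $\pi''$ is the average over $P\setminus P'$. In both cases (\ref{eq:close}) gives $\|\pi-\pi'\|_J\le4\varphi\delta/D$. Therefore
\[
\|v_i-\alpha\pi\|_Q\le\delta+2D\cdot4\varphi\delta/D\le(1+\eps)\delta,
\]
which is (\ref{eq:four}).

\smallskip\noindent\emph{Step 3: each row fits $\pi$ on all of $J$.}
Fix $i\in I$. For $j,j'\in J$, the set
\[
\bigl\{\alpha\ge0:\ |(v_{ij}-v_{ij'})-\alpha(\pi_j-\pi_{j'})|\le2(1+\eps)\delta\bigr\}
\]
is an interval. By (\ref{eq:four}) these intervals are nonempty and any two of them meet. Finitely many pairwise intersecting intervals have a common point $\alpha_i$, and this point satisfies $\|v_i-\alpha_i\pi\|_J\le(1+\eps)\delta$. The profile $\pi$ does not depend on $i$, so $(I,J)$ is a $(1+\eps)\delta$--pattern. \qed

\proofof{th:small}{Small subsets and votes}
Assume $X\ne\emptyset$ and write $w=w(K)$. Let $\mu$ be any probability distribution on $X$. A sample of $w$ independent elements from $\mu$ always lies in some member of $\List$. So $\sum_{S\in\List}\mu(S\cap X)^w\ge1$, and some $S\in\List$ has $\mu(S\cap X)\ge K^{-1/w}$. For this member
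\begin{equation}\label{eq:weak}
\mu(X\setminus S)\le1-K^{-1/w}\le(\ln K)/w .
\end{equation}

Give every element of $X$ weight $1$. In round $k=1,\dots,T_0$, choose $S_k\in\List$ satisfying (\ref{eq:weak}) for the normalized weights, and double the weight of each element of $X\setminus S_k$. Each round multiplies the total weight by at most $1+(\ln K)/w\le K^{1/w}$. An element missed in $d$ rounds ends with weight $2^d\le sK^{T_0/w}$. Hence
\[
d\le\log s+\frac{T_0\log K}{w}\le\frac{\eta T_0}2+\frac{\eta T_0}2=\eta T_0 .
\]
So every element of $X$ belongs to the vote of $S_1,\dots,S_{T_0}$. \qed

\proofof{th:scheme}{Approximate search of all patterns}
Each pattern added in step 2 contains a set that no earlier member contains. So the members of $\List$ are distinct maximal $\delta$--patterns, and the loop ends with $|\List|\le N$.

By Theorem~\ref{th:vote}, every vote in step 3 is a $(1+\eps)\delta$--pattern and can be completed. Let $X$ be any $\delta$--pattern. Its subsets are $\delta$--patterns, so when the loop ends each subset with at most $w(|\List|)$ elements lies in a member of $\List$. By Theorem~\ref{th:small}, $X$ is contained in one of the votes, and hence in a returned pattern. The output is therefore an $\eps$--cover.

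The loop condition is evaluated at most $N$ times. Each evaluation inspects at most $(s+1)^{w(N)}$ sets, with one linear program and at most $N$ inclusion tests for each. Step 3 inspects at most $N^{T_0}$ sequences, and duplicates are removed by sorting. Each completion solves at most $s$ linear programs. Finally,
\[
w(N)\log(s+1)+T_0\log N=O\bigl(\eps^{-1}\log s\,\log 2N\bigr),
\]
and every linear program is solved in time $b^{O(1)}$. This gives both bounds. \qed

\proofof{th:eps}{Dependence on the slack}
Take $\M_G$ with $\delta=1$ and $\eps=1/(6000\,\ell)$. By Theorem~\ref{th:MG} the patterns at levels $1$ and $1+\eps$ coincide. So the only $\eps$--cover, up to order, is the list of all maximal $1$--patterns.

Here $1/\eps=\Theta(s)$ and $b=s^{O(1)}$, and $N=N_0<s$ when $G$ is not $3$--colorable. On such instances the three time bounds of the theorem become $s^{O(1)}$, $2^{o(s)}$ and $2^{O(s^{c}\log^2s)}s^{O(1)}=2^{o(s)}$. Running the algorithm with the corresponding time limit, as in the proof of Theorem~\ref{th:hard}, decides $3$--colorability within that time. The first bound implies $\mathrm P=\mathrm{NP}$, and the other two contradict ETH. \qed

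\end{document}
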